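# Near-Optimal Sample and Communication Complexity for Federated Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (FGDRO) trains one model to do well on the clients with the largest losses. For nonconvex losses and a CVaR constraint, Guo and Yang reach an $\epsilon$-near stationary point with $O(\epsilon^{-4})$ communication rounds and $O(\epsilon^{-8})$ samples per client. The best sample bound we know from other work is $O(\epsilon^{-5})$. We prove three results.

First, under the assumptions of Guo and Yang, $O(\epsilon^{-2})$ rounds and $\tilde O(\epsilon^{-4})$ samples per client suffice, with no dependence on the dimension or on the number $N$ of clients. Second, KL regularization of strength $\lambda$ needs only $\tilde O(\epsilon^{-3}+\lambda^{-2}\epsilon^{-2})$ samples per client. Third, both CVaR exponents are optimal: every algorithm needs $\Omega(\epsilon^{-4}/\log^2N)$ samples per client, and every zero-respecting algorithm needs $\Omega(\epsilon^{-2})$ rounds. The saving comes from reusing stored data to estimate loss values along the whole trajectory.

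## 1 Introduction

A model that minimizes the average loss in federated learning can serve some clients poorly. FGDRO guards against this by letting an adversary weight the clients:

$$\min_{w\in\mathbb R^d}F(w):=\max_{p\in\mathcal P_N}\sum_{i=1}^Np_i\,g_i(w)-\lambda\phi(p),\qquad g_i(w)=\mathbb E_{z\sim\mathcal D_i}\ell(w;z).\tag{1}$$

Here $\mathcal P_N$ is the probability simplex, $\mathcal D_i$ is the data distribution of client $i$, and $\phi$ is a closed proper convex function on $\mathcal P_N$. The CVaR constraint $p_i\le1/K$ gives the average of the $K$ largest losses. The KL regularizer $\phi(p)=\sum_ip_i\log(Np_i)$ gives a soft maximum. Guo and Yang [1] designed federated algorithms for both. Table 1 compares the available guarantees.

**Table 1.** Cost of an $\epsilon$-near stationary point (CVaR) or an $\epsilon$-stationary point (KL). Samples are per client. A dagger marks a centralized method run with one round per iteration. Rows for earlier work treat $N$ and $\lambda$ as constants.

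| | CVaR rounds | CVaR samples | KL rounds | KL samples |
|---|---|---|---|---|
| Guo and Yang [1] | $O(\epsilon^{-4})$ | $O(\epsilon^{-8})$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ |
| Hu et al.† [2] | $O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ | – | – |
| Chen et al.† [3] | $O(\epsilon^{-5})$ | $O(\epsilon^{-5})$ | – | – |
| Prox-linear† [4] | $O(\epsilon^{-2})$ | $O(\epsilon^{-5})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| **This work** | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ | $O(\epsilon^{-2}+\lambda^{-1}\epsilon^{-1})$ | $\tilde O(\epsilon^{-3}+\lambda^{-2}\epsilon^{-2})$ |
| **Theorem 6.1** | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-4}/\log^2N)$ | – | $\Omega(\lambda^{-2}\epsilon^{-2})$ |

The exponent 5 comes from loss values. To decide which clients are worst, the server needs their losses to accuracy about $\epsilon^2$, and one such estimate takes $\epsilon^{-4}$ samples. Variance reduction keeps the estimate accurate over a constant distance at the same cost. But the iterates may travel a distance of order $1/\epsilon$, so the cost is paid $1/\epsilon$ times. Simply keeping the same data does not solve this, because the iterates then depend on those data and the estimates can become biased.

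**For the CVaR constraint**, we show that the cost $\epsilon^{-4}$ need only be paid once, up to logarithms. Each client stores a few blocks of data, and each block checks the preceding one for overfitting. The number of failed checks at least halves from one block to the next, so the last block never influences the iterates. The same guarantee holds for every $\phi$ in (1), up to logarithms of $N$.

**For KL regularization**, the same algorithm separates the dependence on $\lambda$ from the $\epsilon^{-3}$ term. It does not need bounded losses, and it avoids the factors exponential in $1/\lambda$ that appear in the analysis of [1].

**For lower bounds**, we show that the CVaR sample bound is tight up to logarithms even when $N$ is any polynomial in $1/\epsilon$. In the worst case, adding clients therefore reduces the data each client needs by at most logarithmic factors.

## 2 Related Work

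**Federated group DRO.** Mohri et al. [5] proposed the worst-client objective, and Deng et al. [6] analyzed it with local updates. Guo and Yang [1] obtained faster rates from the compositional forms (2) and (4) below. For $K=1$, Bai et al. [7] obtain $O(\epsilon^{-8}\log^2N)$ rounds with compressed messages, assuming smoothness only of the expected losses.

**Nonsmooth compositional optimization.** Hu et al. [2] proved an $O(\epsilon^{-6})$ bound. Chen et al. [3] improved it to $O(\epsilon^{-5})$, using a regularity condition to obtain near stationarity. For smooth sample losses, the prox-linear methods of Zhang and Xiao [4] and Tran-Dinh et al. [8] use $O(\epsilon^{-5})$ samples for values and $O(\epsilon^{-3})$ for Jacobians. These are the closest optimization results. Our outer iteration is the classical trust-region form of the same linearization [9], and our gradient estimator is SARAH/SPIDER [10, 11].

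**Adaptive data analysis.** Differential privacy answers $k$ adaptively chosen bounded queries to accuracy $a$ with $\tilde O(\sqrt k/a^2)$ samples [12]. Livni [13] studies such methods for estimating gradients. Gribelyuk et al. [14] recently obtained $\tilde O(\sqrt k/a+1/a^2)$ with a randomized mechanism that also uses a hierarchy with corrections.

The additive form of our Lemma 4.2 is therefore not new. For bounded queries, [14] is stronger in $k$, and for bounded losses it could replace that lemma in our sample bound. Here only the variance is bounded, and our queries can have range of order $1/\epsilon$. We need the $1/a^2$ term to scale with the variance, and we prove this directly for a deterministic mechanism. We borrow the counting of short transcripts from the reusable holdout [15] and the Ladder [16], updates on mistakes from private multiplicative weights [17], and dyadic partial sums from private counters [18].

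## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $g=(g_1,\dots,g_N)$. The subdifferential $\partial F(x)$ is the set of vectors $\zeta$ with $F(x+y)\ge F(x)+\langle\zeta,y\rangle+o(\|y\|)$. A point of a smooth function is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$.

**Definition 3.1** (as in [1]). A point $x$ is *$\epsilon$-near stationary* if some $x'$ satisfies $\|x-x'\|\le\epsilon$ and $\operatorname{dist}(0,\partial F(x'))\le\epsilon$.

In a *round*, every client sends a message and the server broadcasts a reply. Our messages contain at most $d+1$ numbers. The *sample complexity* is the number of independent draws a client takes from its distribution. We count *evaluations* of $\ell$ and $\nabla\ell$ separately, since a stored sample can be evaluated many times. For the earlier methods in Table 1, the two counts have the same order. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and in the inverse failure probability.

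## 4 ReFGDRO-CVaR

We use the same formulation as [1], with a threshold $s$ and $x=(w,s)$:

$$F(x)=h(g(w),s),\qquad h(u,s)=\frac1N\sum_{i=1}^N(u_i-s)_++\frac KNs.\tag{2}$$

**Assumption 4.1.** (1) Every $\ell(\cdot\,;z)$ is $G$-Lipschitz and $L$-smooth. (2) $\operatorname{Var}_{z\sim\mathcal D_i}\ell(w;z)\le\sigma^2$ for all $i,w$. (3) $F(x_0)-\inf F\le\Delta$.

**Remark.** Items (1) and (2) are contained in Assumption 4.1 of [1]. Item (3) names the initial gap, which their bound treats as a constant. Throughout we take $L\ge1$, $\sigma>0$ and $\epsilon\le\min\{G,\sqrt{L\Delta}\}$.

**Reusing data.** Algorithm 1 estimates the means of $k$ functions $q_1,\dots,q_k$ that arrive one at a time. Its inputs are a range bound $B$, a variance bound $\varsigma^2$, an accuracy $a$ and a failure probability $\beta$. Set

$$J=\lfloor\log_2k\rfloor+1,\qquad \tau=\frac a{J+3},\qquad \eta=\min\Big\{\frac{\tau}{8\varsigma^2},\frac1{kB}\Big\},$$

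$$A=2k\Big(\frac{4B}\tau+1\Big),\qquad \Lambda=\log\frac{2A(8J+3)}\beta,\qquad n=\Big\lceil\frac{32\Lambda}{\eta\tau}\Big\rceil.$$

The algorithm stores blocks $S_1,\dots,S_{J+1}$ of $n$ samples each and a reference block $S_*$ of $n$ pairs of samples. All these samples are independent. Let $P_lq$ be the mean of $q$ on $S_l$, and define

$$\tilde q(z,z')=q(z)-q(z'),\qquad \langle f,q\rangle_*=\frac1n\sum_{(z,z')\in S_*}\tilde f(z,z')\,\tilde q(z,z'),\qquad \|f\|_*^2=\langle f,f\rangle_*.$$

Let $[y]$ denote $y$ rounded toward zero to a multiple of $\tau$.

> **Algorithm 1: Reuse$(k,B,\varsigma,a,\beta)$**
>
> Draw the blocks and set $f_1=\dots=f_J=0$. On each query $q$:
>
> 1. Level $0$ sets $c_0=[P_1q]$.
> 2. Each level $l=1,\dots,J$ computes $E_l=(P_{l+1}-P_l)q-\eta\langle f_l,q\rangle_*$.
>    - If $|E_l|\le\tau$, it sets $c_l=\eta\langle f_l,q\rangle_*$.
>    - Otherwise it raises an *alarm*: it sets $c_l=[(P_{l+1}-P_l)q]$ and $f_l\leftarrow f_l+\operatorname{sign}(E_l)\,q$.
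> 3. Clip $c_0+\dots+c_J$ to $[-B,B]$, apply $[\cdot]$, and return the result.

Level $l$ learns to predict the difference between two consecutive blocks, and it reveals the actual difference only when its prediction fails. Only the values of $f_l$ on $S_*$ are stored. A query thus costs one evaluation of $q$ per stored sample and $O(Jn)$ arithmetic operations.

**Lemma 4.2.** *Let each $q_t$ be determined by the earlier answers and by a seed independent of the stored samples. Suppose $|q_t|\le B$ and $\operatorname{Var}q_t\le\varsigma^2$ for every seed and every sequence of earlier answers. With probability at least $1-\beta$, Algorithm 1 answers every $q_t$ to within $a$ of $\mathbb Eq_t$. It stores*

$$(J+3)n=\tilde O\Big(1+\frac{\varsigma^2}{a^2}+\frac{kB}a\Big)\quad\text{samples.}$$

**Client estimators.** Fix a step length $r$, a loss accuracy $\alpha$, a round limit $R$ and a failure probability $\delta_0$. Client $i$ maintains an estimate $u_{i,t}$ of $g_i(w_t)$ and an estimate $v_{i,t}$ of $\nabla g_i(w_t)$.

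The initial value $u_{i,0}$ is the median of $\lceil8\log(3/\delta_0)\rceil$ means of $\ell(w_0;z)$, each over $\lceil16\sigma^2/\alpha^2\rceil$ new samples. Let $H=\lfloor\log_2R\rfloor+1$. For $j=0,\dots,H-1$, the client keeps an independent copy of Algorithm 1 with

$$k_j=\lfloor R/2^j\rfloor,\quad B_j=2^jGr,\quad \varsigma_j=\min\{2\sigma,B_j\},\quad a=\frac\alpha{2H},\quad\beta=\frac{\delta_0}{3H}.$$

For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and set

$$u_{i,t}=u_{i,t-2^j}+\big(\text{answer of copy }j\text{ to }\ q(z)=\ell(w_t;z)-\ell(w_{t-2^j};z)\big).\tag{3}$$

Gradients use new samples. Put $\gamma=\epsilon/64$, $\iota=\log(6R/\delta_0)$ and $I=\lceil G/(Lr)\rceil$.

- If $I$ divides $t$, then $v_{i,t}$ is the mean of $\nabla\ell(w_t;z)$ over $b_0=\lceil16G^2\iota/\gamma^2\rceil$ samples.
- Otherwise, $v_{i,t}-v_{i,t-1}$ is the mean of $\nabla\ell(w_t;z)-\nabla\ell(w_{t-1};z)$ over $b_1=\lceil16GLr\iota/\gamma^2\rceil$ samples.

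> **Algorithm 2: ReFGDRO$(r,\alpha,R,\delta_0)$**
>
> For $t=0,\dots,R-1$:
>
> 1. Each client sends $(u_{i,t},v_{i,t})$.
> 2. For $y=(y_w,y_s)$, the server forms the convex model $M_t(y)=h\big((u_{i,t}+\langle v_{i,t},y_w\rangle)_{i\le N},\,s_t+y_s\big)$.
> 3. It computes $y_t\in\arg\min_{\|y\|\le r}M_t(y)$, breaking ties by least norm.
> 4. If $M_t(y_t)\ge M_t(0)-\epsilon r/4$, it stops and outputs $x_t$. Otherwise it broadcasts $x_{t+1}=x_t+y_t$.
>
> If no round stops, output $x_R$.

For (2), step 3 is a second-order cone program. The next lemma controls both estimators.

**Lemma 4.3.** *Under Assumption 4.1, each client is, with probability at least $1-\delta_0$, accurate in the sense that in every round*

$$|u_{i,t}-g_i(w_t)|\le\alpha,\qquad\|v_{i,t}-\nabla g_i(w_t)\|\le\epsilon/64.$$

*For gradients, it uses $\tilde O\big(R+(G^2+GLRr)/\epsilon^2\big)$ samples and evaluations. For losses, it uses*

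$$\tilde O\Big(1+\frac{\sigma^2}{\alpha^2}+\frac{GRr}\alpha\Big)\ \text{samples}\quad\text{and}\quad\tilde O\Big(R+\frac{\sigma^2+\sigma GRr}{\alpha^2}+\frac{GR^2r}\alpha\Big)\ \text{evaluations.}$$

This gives our main result.

**Theorem 4.4.** *Let Assumption 4.1 hold for (2), let $\delta\in(0,1)$, and set*

$$r=\frac\epsilon{32L},\qquad\alpha=\frac{\epsilon r}{32},\qquad R=\Big\lceil\frac{8\Delta}{\epsilon r}\Big\rceil,\qquad\delta_0=\frac{\delta\epsilon}{32(3G+2)}.$$

*With probability at least $1-\delta$, Algorithm 2 outputs an $\epsilon$-near stationary point. It uses at most $\lceil256L\Delta/\epsilon^2\rceil$ rounds, and each client draws*

$$\tilde O\Big(\frac{L^2\sigma^2}{\epsilon^4}+\frac{GL\Delta}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)$$

*samples. For fixed $G,L,\sigma,\Delta$, each client evaluates $\tilde O(\epsilon^{-3})$ gradients and $\tilde O(\epsilon^{-5})$ losses. None of these bounds depends on $N$, $K$ or $d$.*

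**Corollary 4.5.** *Let Assumption 4.1 hold for (1), with any $\phi$. Run Algorithm 2 without the variable $s$, with $h(u)=\max_{p\in\mathcal P_N}\{\langle p,u\rangle-\lambda\phi(p)\}$ and $\delta_0=\delta/N$. Then the conclusions of Theorem 4.4 hold, with $\tilde O$ also hiding powers of $\log N$.*

**Remark.** Compared with Theorem 4.3 of [1], both exponents are halved. The leading term does not contain $\Delta$, apart from logarithms. It is the cost of estimating a single loss to accuracy $\epsilon^2/L$. The number of evaluations matches the $\epsilon^{-5}$ rate of [3, 4, 8] up to logarithms.

A mean-square guarantee like that of [1] also follows. Subgradients of (2) have norm at most $G+1$. Taking $\delta=\epsilon^2/(G+1)^2$, and letting $x'$ be the output itself on failure, gives $\mathbb E\operatorname{dist}^2(0,\partial F(x'))\le2\epsilon^2$.

## 5 ReFGDRO-KL

With KL regularization, (1) becomes the smooth problem

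$$F(w)=h(g(w)),\qquad h(u)=\lambda\log\Big(\frac1N\sum_{i=1}^Ne^{u_i/\lambda}\Big).\tag{4}$$

Corollary 4.5 gives near stationarity at a cost independent of $\lambda$. To make the gradient small at the output itself, we change the last step. When Algorithm 2 stops in round $t$, it outputs $w_t+y'$, where

$$y'=\arg\min_{\|y\|\le r}\Big\{M_t(y)+\frac\epsilon{2r}\|y\|^2\Big\}.\tag{5}$$

**Theorem 5.1.** *Let Assumption 4.1 hold for (4), and set*

$$r=\min\Big\{\frac\epsilon{32L},\frac\lambda G\Big\},\qquad\alpha=\frac{\lambda\epsilon}{16G},\qquad R=\Big\lceil\frac{8\Delta}{\epsilon r}\Big\rceil,\qquad\delta_0=\frac\delta N.$$

*With probability at least $1-\delta$, the output is $\epsilon$-stationary. The algorithm uses $O\big(L\Delta/\epsilon^2+G\Delta/(\lambda\epsilon)\big)$ rounds, and each client draws*

$$\tilde O\Big(\frac{G^2\sigma^2}{\lambda^2\epsilon^2}+\frac{G^2\Delta}{\lambda\epsilon^2}+\frac{GL\Delta}{\epsilon^3}+\frac{G^2}{\epsilon^2}\Big)\quad\text{samples.}$$

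**Remark.** For fixed $\lambda$, the exponents improve on [1] and agree with [4]. What is new is that the same $O(\epsilon^{-2})$ rounds and $\tilde O(\epsilon^{-3})$ samples suffice for all $\lambda\ge\sqrt\epsilon$. For smaller $\lambda$, the sample bound is tight up to logarithms by Theorem 6.1(c).

## 6 Lower Bounds

The sample bounds below allow unlimited computation, communication and reuse of data. The round bound concerns *zero-respecting* algorithms [19, 20]. In such an algorithm, a client may evaluate at $w$ only if every nonzero coordinate of $w$ has been nonzero in a gradient computed earlier by that client, or by any client in an earlier round. The output must be supported on coordinates discovered in this way.

**Theorem 6.1.** *Consider the instances satisfying Assumption 4.1 with $G=L=\sigma=\Delta=1$ and $x_0=0$. Suppose an algorithm draws at most $n$ samples per client and succeeds with probability at least $3/4$ on every instance. There is an absolute constant $c>0$ such that the following hold.*

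*(a) For an $\epsilon$-near stationary point of (2), with $N$ even, $K=N/2$ and $\epsilon\le c/\sqrt{\log N}$, we have $n\ge c/(\epsilon^4\log^2N)$. This holds already for $d=1$.*

*(b) For the same task, with $N$ divisible by $4$, $K=N/2$ and $\epsilon\le c$, a zero-respecting algorithm needs at least $c/\epsilon^2$ rounds.*

*(c) For an $\epsilon$-stationary point of (4), with $N=2$, $\lambda\le1$ and $\epsilon\le1/4$, we have $n\ge c/(\lambda^2\epsilon^2)$.*

**Remark.** A comparison of two fixed instances loses a factor $N$ in part (a). We instead compare two priors that become nearly equal after Gaussian noise is added, an idea from deconvolution and nonsmooth functional estimation [21, 22]. Part (b) adapts the standard argument that splits a chain function between clients [19, 20, 23].

## 7 Conclusions

Federated group DRO with a CVaR constraint can be solved with $\tilde O(\epsilon^{-4})$ samples per client and $O(\epsilon^{-2})$ rounds at the same time. Both exponents are optimal in the senses of Theorem 6.1.

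The method has costs that [1] avoids. Clients store their data, and the server uses the individual client messages instead of their average. We have not reduced the number of loss evaluations below order $\epsilon^{-5}$, and we report no experiments.

## A Analysis of ReFGDRO-CVaR

We use two Chernoff bounds. A bar denotes the mean of $n$ independent copies.

**(C1)** If $\mathbb EY=0$, $\theta>0$ and $\theta|Y|\le1$, then $\Pr\big(\bar Y>\theta\,\mathbb EY^2+x/(n\theta)\big)\le e^{-x}$. This follows from $e^y\le1+y+y^2$ for $|y|\le1$.

**(C2)** If $0\le X\le b$, then each of the events $\bar X<\frac12\mathbb EX-bx/n$ and $\bar X>2\mathbb EX+bx/n$ has probability at most $e^{-x}$. This follows from $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$.

### A.1 Proof of Lemma 4.2

Condition on the seed, and pad with zero queries so that there are exactly $k$. Put $\beta'=\beta/(8J+3)$, so that $e^{-\Lambda}=\beta'/(2A)$. In expressions such as $\mathbb E\tilde f^2$, the function is held fixed and the expectation is over new samples.

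**Step 1: records and replays.** The *record* of a level $l\in\{1,\dots,J\}$ lists the time, the sign of $E_l$ and the value $c_l$ at each of its alarms. The record of level $0$ lists $(t,+,c_0)$ at all $k$ times. The record of level $J+1$ is empty by convention. Let $m_l$ be the length of the record of level $l$, so $m_0=k$ and $m_{J+1}=0$.

Recorded values are multiples of $\tau$ in $[-2B,2B]$. Hence there are at most $A^m$ possible records of length $m$, and

$$\sum_{\text{possible records}}(2A)^{-\text{length}}\le2.\tag{6}$$

Given a possible record, we can *replay* a level as follows. At a listed time, it outputs the listed value and, if $l\ge1$, updates $f_l$ with the listed sign. At other times, it outputs $\eta\langle f_l,q\rangle_*$. A replayed level reads no block except $S_*$. By induction on time, replaying some levels with their actual records, while running the other levels normally, reproduces the actual queries and answers.

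**Step 2: two consecutive blocks.** Fix $l\in\{1,\dots,J\}$ and condition on all blocks except $S_l$ and $S_{l+1}$. Only levels $l-1$, $l$ and $l+1$ read these two blocks.

Fix possible records for these levels, of total length $m\ge1$, and replay them. The resulting final function $f_l$ does not depend on $S_l$ or $S_{l+1}$, and $|\tilde f_l|\le2kB$. Pairing the two blocks shows that $(P_{l+1}-P_l)f_l$ is the mean of $n$ independent copies of the centered variable $\tilde f_l$.

Apply (C1) with $\theta=\eta/4$ and $x=\Lambda m$. The failure probability is at most $\beta'(2A)^{-m}$. By (6), these probabilities sum to at most $8\beta'$ over all choices of the three records. Also $4\Lambda/(n\eta)\le\tau/8$. So, except with probability $8J\beta'$, the actual run satisfies

$$(P_{l+1}-P_l)f_l\le\frac\eta4\,\mathbb E\tilde f_l^2+\frac\tau8(m_{l-1}+m_l+m_{l+1})\tag{7}$$

for every $l\in\{1,\dots,J\}$ with $m_l\ge1$. From now on, $f_l$ denotes the final function of level $l$.

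**Step 3: the reference block.** The queries are determined by the answers, and each answer takes at most $2B/\tau+1$ values. Consider all functions $f=\sum_te_tq_t$ obtained from a possible answer sequence and a vector $e\in\{-1,0,1\}^k$. This family does not depend on the stored samples, and its size is at most $(3(2B/\tau+1))^k\le(2A)^k$.

If $e$ has $m$ nonzero entries, then $\tilde f^2\le4B^2m^2$. Apply (C2) to $\tilde f^2$ with $x=k\Lambda$ and take a union bound. The family contains every actual $f_l$ and $q_t$, and $\mathbb E\tilde q_t^2\le2\varsigma^2$. So, except with probability $2\beta'$, for all $l$ and $t$,

$$\|f_l\|_*^2\ge\frac12\mathbb E\tilde f_l^2-\frac{4B^2m_l^2k\Lambda}n,\qquad\|q_t\|_*^2\le4\varsigma^2+\frac{4B^2k\Lambda}n.\tag{8}$$

**Step 4: the number of alarms halves.** Assume (7) and (8). Suppose level $l\ge1$ has $m=m_l\ge1$ alarms, at times $t_1<\dots<t_m$ and with signs $e_1,\dots,e_m$. The $j$-th alarm means that

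$$(P_{l+1}-P_l)(e_jq_{t_j})>\tau+\eta\Big\langle\sum_{j'<j}e_{j'}q_{t_{j'}},\,e_jq_{t_j}\Big\rangle_*.$$

Sum over $j$, and then use (8) and $m\le k$:

$$\begin{aligned}(P_{l+1}-P_l)f_l&>m\tau+\frac\eta2\Big(\|f_l\|_*^2-\sum_j\|q_{t_j}\|_*^2\Big)\\&\ge m\tau+\frac\eta4\mathbb E\tilde f_l^2-m\Big(2\eta\varsigma^2+\frac{4\eta B^2k^2\Lambda}n\Big)\\&\ge\frac{m\tau}2+\frac\eta4\mathbb E\tilde f_l^2.\end{aligned}$$

The last line uses $2\eta\varsigma^2\le\tau/4$ and $4\eta B^2k^2\Lambda/n\le(\eta kB)^2\tau/8\le\tau/8$.

Compare this with (7). The second-moment terms cancel, which leaves

$$3m_l\le m_{l-1}+m_{l+1}.$$

This inequality also holds when $m_l=0$. If $m_{l+1}\le m_l$, it gives $m_l\le m_{l-1}/2$. Since $m_{J+1}=0$, downward induction gives $m_l\le m_{l-1}/2$ for every $l\ge1$. Therefore $m_J\le k/2^J<1$, and level $J$ raises no alarm.

**Step 5: accuracy.** Replay level $J$ with the empty record and run all other levels normally. This run never reads $S_{J+1}$, so its queries are independent of that block. Apply (C1) to $\pm(q_t-\mathbb Eq_t)$ with $\theta=\eta/4$ and $x=\Lambda$. Except with probability $2ke^{-\Lambda}\le\beta'$, all these queries satisfy

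$$|P_{J+1}q_t-\mathbb Eq_t|\le\frac{\eta\varsigma^2}4+\frac{4\Lambda}{n\eta}\le\tau.$$

When (7) and (8) hold, Step 4 shows that this replay is the actual run.

By construction, $|c_0-P_1q|\le\tau$ and $|c_l-(P_{l+1}-P_l)q|\le\tau$. The sum of the $c_l$ is thus within $(J+1)\tau$ of $P_{J+1}q$. Clipping does not increase this distance, and rounding adds at most $\tau$. The total error is at most $(J+3)\tau=a$. The total failure probability is at most $(8J+3)\beta'=\beta$. The sample count follows from the definition of $n$. ∎

### A.2 Proof of Lemma 4.3

Regard all samples as drawn in advance, and keep the iterate fixed after the algorithm stops. Every step has length at most $r$, whatever the clients send.

**Losses.** By Chebyshev's inequality, each mean used for $u_{i,0}$ has error above $\alpha/2$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $\delta_0/3$.

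Fix copy $j$ of client $i$. Take as its seed all samples, at all clients, that this copy does not store. Given the seed, its queries are determined by its earlier answers. For any such answers, $\|w_t-w_{t-2^j}\|\le2^jr$. Hence the query in (3) is bounded by $B_j$ and has variance at most $\min\{4\sigma^2,B_j^2\}$, so Lemma 4.2 applies.

Except with probability $\delta_0/3$, all answers of all $H$ copies are therefore accurate to $\alpha/(2H)$. Unrolling (3) writes $u_{i,t}$ as $u_{i,0}$ plus one answer for each nonzero binary digit of $t$. There are at most $H$ such digits, so the error is at most $\alpha$.

Since $k_jB_j\le GRr$, copy $j$ stores $\tilde O(1+\varsigma_j^2/\alpha^2+GRr/\alpha)$ samples. It evaluates the loss at most $2k_j$ times on each. The stated counts follow from $\varsigma_j\le2\sigma$, $k_j\le R$ and $k_j\varsigma_j^2\le2\sigma k_jB_j\le2\sigma GRr$.

**Gradients.** We use Pinelis's inequality [24, Theorem 3.5]: martingale differences in a Hilbert space with $\|\xi_j\|\le a_j$ satisfy

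$$\Pr\Big(\Big\|\sum_j\xi_j\Big\|\ge\gamma\Big)\le2\exp\Big(-\frac{\gamma^2}{2\sum_ja_j^2}\Big).$$

Condition on all samples used for losses. The error $v_{i,t}-\nabla g_i(w_t)$ is a sum of martingale differences, one for each gradient sample drawn since the last multiple of $I$. There are $b_0$ terms of norm at most $2G/b_0$, and at most $(I-1)b_1$ terms of norm at most $2Lr/b_1$. Because $(I-1)Lr\le G$,

$$\sum_ja_j^2\le\frac{4G^2}{b_0}+\frac{4GLr}{b_1}\le\frac{\gamma^2}{2\iota}.$$

Each round thus fails with probability at most $2e^{-\iota}=\delta_0/(3R)$. The number of samples is at most $(R/I+1)b_0+Rb_1$, which has the stated order, and each is evaluated at most twice. ∎

### A.3 Proof of Theorem 4.4 and Corollary 4.5

Since $r\le\epsilon/(32L)$, an accurate client satisfies, for $\|y\|\le r$,

$$\big|\langle v_{i,t},y_w\rangle-\big(g_i(w_t+y_w)-g_i(w_t)\big)\big|\le\frac{\epsilon r}{64}+\frac{Lr^2}2\le\frac{\epsilon r}{32}.\tag{9}$$

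We first show that, with probability at least $1-\delta$, in every round and for all $\|y\|\le r$,

$$\big|\big(M_t(y)-M_t(0)\big)-\big(F(x_t+y)-F(x_t)\big)\big|\le\frac{\epsilon r}8.\tag{10}$$

For (2), the linear terms in $s$ cancel. By (9), an accurate client contributes at most $(2\alpha+\epsilon r/32)/N=3\epsilon r/(32N)$ to the left side. Every client has $\|v_{i,t}\|\le G+(I-1)Lr\le2G$. So an inaccurate client contributes at most $((2G+1)r+(G+1)r)/N=(3G+2)r/N$.

By Lemma 4.3 and Markov's inequality, with probability at least $1-\delta$ the fraction of inaccurate clients is at most $\delta_0/\delta=\epsilon/(32(3G+2))$. Together they then contribute at most $\epsilon r/32$, which proves (10).

For Corollary 4.5, all clients are accurate with probability at least $1-\delta$. The function $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The left side of (10) is therefore at most $2\alpha+\epsilon r/32$, and (10) holds again.

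**The algorithm stops.** By (10), a round that does not stop has $F(x_{t+1})<F(x_t)-\epsilon r/8$. A run of $R$ such rounds would decrease $F$ by more than $\Delta$. Hence some round $t<R$ stops.

**The output is near stationary.** The stopping rule and (10) give $F(x_t+y)\ge F(x_t)-3\epsilon r/8$ for all $\|y\|\le r$. Let $y'$ minimize $F(x_t+y)+\frac\epsilon{2r}\|y\|^2$ over this ball. Comparison with $y=0$ gives $\|y'\|^2\le\frac34r^2$. So $y'$ is an interior minimizer, and

$$-\frac\epsilon r\,y'\in\partial F(x_t+y').$$

This subgradient has norm at most $\epsilon$, and $\|y'\|\le r\le\epsilon$.

**Costs.** Substitute $R=O(L\Delta/\epsilon^2)$, $Rr=O(\Delta/\epsilon)$ and $\alpha=\epsilon^2/(1024L)$ into Lemma 4.3, and use $\epsilon\le G$. This gives the stated sample bound. It also gives $\tilde O(GL\Delta/\epsilon^3+G^2/\epsilon^2)$ gradient evaluations and $\tilde O\big(L^2\sigma^2/\epsilon^4+GL^2\Delta(\sigma+\Delta)/\epsilon^5\big)$ loss evaluations. ∎

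## B Analysis of ReFGDRO-KL

**Proof of Theorem 5.1.** The gradient $p=\nabla h(u)$ is a probability vector. Its derivative in a direction $b$ has entries $p_i(b_i-\langle p,b\rangle)/\lambda$. By Cauchy–Schwarz, $\sum_ip_i|b_i-\langle p,b\rangle|\le(\sum_ip_ib_i^2)^{1/2}\le\|b\|_\infty$. Hence

$$\|\nabla h(u)-\nabla h(u')\|_1\le\|u-u'\|_\infty/\lambda.\tag{11}$$

With probability at least $1-\delta$, all clients are accurate. Work on this event and write $u_t=(u_{i,t})_{i\le N}$.

For $\|y\|\le r$, put $b=g(w_t+y)-g(w_t)$, so that $\|b\|_\infty\le Gr$. By (9), $|M_t(y)-h(u_t+b)|\le\epsilon r/32$. Integrating along the direction $b$ and using (11) gives

$$\big|\big(h(u_t+b)-h(u_t)\big)-\big(h(g(w_t)+b)-h(g(w_t))\big)\big|\le\frac{\alpha Gr}\lambda=\frac{\epsilon r}{16}.$$

Thus (10) holds, and the algorithm stops in some round $t<R$ as in Appendix A.3.

The stopping rule and (5) give $\frac\epsilon{2r}\|y'\|^2\le\epsilon r/4$. So $y'$ is interior, and $\|\nabla M_t(y')\|=\epsilon\|y'\|/r\le\epsilon/\sqrt2$. Write

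$$\nabla M_t(y')=\sum_i\hat p_iv_{i,t},\qquad\nabla F(w_t+y')=\sum_ip_i\nabla g_i(w_t+y'),$$

where $\hat p$ and $p$ are the gradients of $h$ at the model losses and at the true losses. By (9), (11) and $r\le\lambda/G$,

$$G\|p-\hat p\|_1\le\frac G\lambda\Big(\alpha+\frac{\epsilon r}{32}\Big)\le\frac{3\epsilon}{32}.$$

Also $\|v_{i,t}-\nabla g_i(w_t+y')\|\le\epsilon/64+Lr\le3\epsilon/64$. Therefore

$$\|\nabla F(w_t+y')\|\le\Big(\frac1{\sqrt2}+\frac3{32}+\frac3{64}\Big)\epsilon<\epsilon.$$

The costs follow from Lemma 4.3 with $Rr=O(\Delta/\epsilon)$ and $\epsilon\le G$. ∎

## C Analysis of the Lower Bounds

Let $K=N/2$. By the chain rule for a finite convex function of a smooth map, the subgradients of (2) at $(w,s)$ are the vectors

$$\Big(\frac1N\sum_i\pi_i\nabla g_i(w),\ \ \frac12-\frac1N\sum_i\pi_i\Big),\tag{12}$$

where $\pi_i=1$ if $g_i(w)>s$, $\pi_i=0$ if $g_i(w)<s$, and $\pi_i\in[0,1]$ otherwise.

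### C.1 Proof of Theorem 6.1(a)

**The instances.** Take $\mu\in(0,1]$ and real numbers $\theta_1,\dots,\theta_{N/2}$. Clients $i$ and $N/2+i$ both draw $z\sim\mathcal N(\theta_i,1)$. Their losses are $\mu w-z$ and $z-\mu w$, with the sign regarded as part of the sample. Then

$$F(w,s)=\frac1N\sum_{i\le N/2}\max\{|\mu w-\theta_i|,|s|\}\ge0.$$

Assumption 4.1 holds whenever $F(0,0)\le1$.

**Claim.** *If more than a fraction $\frac12+2\epsilon/\mu$ of the $\theta_i$ exceed $\mu\epsilon$, then every $\epsilon$-near stationary point has $w>0$.*

To prove this, let $(w',s')$ have a subgradient of norm at most $\epsilon$. Let $\bar\pi$ and $\bar\pi'$ be the averages of the $\pi_i$ over the first and second halves of the clients. By (12), $|\bar\pi-\bar\pi'|\le2\epsilon/\mu$ and $|\bar\pi+\bar\pi'-1|\le2\epsilon$. So both averages are within $2\epsilon/\mu$ of $\frac12$.

Suppose $w'\le\epsilon$. Every $i$ with $\theta_i>\mu\epsilon$ then has $g_i(w')<0<g_{N/2+i}(w')$. If $s'\ge0$, this forces $\bar\pi<\frac12-2\epsilon/\mu$. If $s'<0$, it forces $\bar\pi'>\frac12+2\epsilon/\mu$. Both are impossible, so $w'>\epsilon$, and the claim follows. By symmetry, negating all the $\theta_i$ forces $w<0$.

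Fix an absolute constant $N_0$ such that $\exp(-N/(512\log N))\le1/20$ for all $N\ge N_0$.

**The case $N<N_0$.** Take $\mu=8\epsilon$. Let all $\theta_i$ equal $\vartheta=16\epsilon^2$, or all equal $-\vartheta$. By the claim, the sign of the output distinguishes these two instances. Their data laws must therefore have total variation distance at least $1/2$. Their KL divergence is $2Nn\vartheta^2$, so Pinsker's inequality gives $n\ge1/(4N\vartheta^2)=\Omega(\epsilon^{-4})$.

**The case $N\ge N_0$.** Put

$$\omega=\sqrt{8\log N}\ge2,\qquad\mu=16\omega\epsilon,\qquad\kappa=192\omega^2\epsilon^2.$$

For small $c$, we have $\mu\le1$ and $\kappa\le1/10$. Let $\varphi$ be the standard normal density. Under prior $\pm$, set $\theta_i=\kappa X_i$, where the $X_i$ are independent with density $\varphi(x)(1\pm\sin\omega x)$. The two priors are reflections of each other.

We first show that prior $+$ usually satisfies the condition of the claim. We have

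$$\int_0^\infty\varphi(x)\sin(\omega x)\,dx=\frac{e^{-\omega^2/2}}{\sqrt{2\pi}}\int_0^\omega e^{t^2/2}dt\ge\frac{1-e^{-\omega^2/2}}{\sqrt{2\pi}\,\omega}\ge\frac1{3\omega}.$$

For the identity, both sides vanish at $\omega=0$ and solve $y'=(2\pi)^{-1/2}-\omega y$. For the first inequality, multiply the integrand by $t/\omega\le1$.

The density of $X_i$ is below $1$. So under prior $+$,

$$\Pr(\theta_i>\mu\epsilon)=\Pr\Big(X_i>\frac1{12\omega}\Big)\ge\frac12+\frac1{4\omega}.$$

Since $2\epsilon/\mu=1/(8\omega)$, Hoeffding's inequality shows that the condition of the claim fails with probability at most $\exp(-N/(64\omega^2))\le1/20$. Also $\mathbb EF(0,0)=\frac\kappa2\mathbb E|X_i|\le1/20$, so $F(0,0)>1$ has probability at most $1/20$.

The algorithm therefore outputs $w>0$ with probability at least $\frac34\cdot\frac9{10}$ under prior $+$. Likewise, it outputs $w<0$ with at least this probability under prior $-$. The two data laws must have total variation distance at least $0.35$.

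Now suppose $n\le1/(2\kappa^2)$. The mean of the $2n$ samples of pair $i$ is sufficient for $\theta_i$, and its noise variance is $1/(2n)\ge\kappa^2$. All the data can thus be simulated, without knowing the prior, from $Y_i=X_i+Z_i$ with independent standard normal $Z_i$.

If $X_i$ were standard normal, its law given $Y_i=y$ would be $\mathcal N(y/2,1/2)$. Hence under prior $\pm$, the density of $Y_i$ relative to $\mathcal N(0,2)$ is

$$1\pm e^{-\omega^2/4}\sin(\omega y/2).$$

These two laws are at total variation distance at most $e^{-\omega^2/4}=N^{-2}$. Over $N/2$ independent pairs, the distance is at most $1/(2N)<0.35$, a contradiction. So $n>1/(2\kappa^2)=\Omega(\epsilon^{-4}/\log^2N)$. ∎

### C.2 Proof of Theorem 6.1(b)

We use the chain of Carmon et al. [19]. Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. On $\mathbb R^T$, define

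$$\chi_1(x)=-\Psi(1)\Phi(x_1),\qquad\chi_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(2\le j\le T).$$

The following facts come from the definition and Lemmas 1 and 2 of [19]:

- $|\chi_j|$, $\|\nabla\chi_j\|$ and $\|\nabla^2\chi_j\|$ are bounded by an absolute constant $C_0\ge1$.
- For $j\ge2$, $\nabla\chi_j(x)=0$ whenever $x_{j-1}=0$.
- $\|\sum_j\nabla\chi_j(x)\|>1$ whenever $|x_T|<1$.

Put $\rho=8C_0\epsilon$ and $T=\lfloor\rho^{-2}\rfloor$. A quarter of the clients have the deterministic loss $\frac{\rho^2}{C_0}\sum_{j\text{ odd}}\chi_j(w/\rho)$. Another quarter have the same sum over even $j$. Call these two groups *active*. The remaining clients have constant loss $-2$.

The terms within each sum use disjoint coordinates. So each active loss is $1$-smooth, $1$-Lipschitz and at most $1$ in absolute value. Moreover $F(0,0)\le\frac12$ and $F\ge\frac1N\sum_{\text{active}}g_i\ge-\frac12$. Thus Assumption 4.1 holds.

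Let $(w',s')$ have a subgradient (12) of norm at most $\epsilon$. If $s'\le-2$, all active clients have $\pi_i=1$. Otherwise all inactive clients have $\pi_i=0$. In both cases, $\frac1N\sum_{\text{active}}(1-\pi_i)\le\epsilon$. Consequently

$$2\epsilon\,\Big\|\sum_j\nabla\chi_j(w'/\rho)\Big\|=\Big\|\frac1N\sum_{\text{active}}\nabla g_i(w')\Big\|\le2\epsilon.$$

This forces $|w'_T|\ge\rho>\epsilon$. Every $\epsilon$-near stationary point therefore has $w_T\ne0$.

Suppose only coordinates $1,\dots,j$ have been discovered when a round starts. A client holding $\chi_{j+1}$ can discover coordinate $j+1$. It cannot go further, since it does not hold $\chi_{j+2}$. The other clients discover no new coordinate. Hence at least $T=\Omega(\epsilon^{-2})$ rounds are needed. ∎

### C.3 Proof of Theorem 6.1(c)

Give the two clients the losses $w-z$ and $z-w$, where $z\sim\mathcal N(\theta,1)$ and $\theta=\pm3\lambda\epsilon$. Then $F(w)=\lambda\log\cosh((w-\theta)/\lambda)$, and the initial gap is at most $|\theta|\le1$.

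If $|F'(w)|\le\epsilon\le1/4$, then $|w-\theta|\le\lambda\operatorname{artanh}\epsilon\le2\lambda\epsilon$. So an $\epsilon$-stationary point has the same sign as $\theta$, and the two data laws must have total variation distance at least $1/2$. Their KL divergence is $36n\lambda^2\epsilon^2$. Pinsker's inequality gives $n\ge1/(72\lambda^2\epsilon^2)$. ∎
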